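# Generating New Datasets: How many samples does a different distribution cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator receives $n$ independent samples from an unknown distribution $P$. It must return $m$ samples which are, up to a vanishing total variation error, independent draws from another distribution $Q$. We study how large $m$ can be when the Jensen–Shannon divergence between $P$ and $Q$ is prescribed. If the divergence is only capped at $\delta$, we find the optimal error exactly, and $m$ can exceed $n$. If the divergence must equal $\delta$, or be at least $\delta$, for every $P$, then every generator loses data. As $\delta\to0$, the smallest possible loss is a fraction between $\sqrt{8\delta/3}$ and $\sqrt{8\delta}$ of the training set. For every $\delta$, we determine the optimal ratio $m/n$ within a factor $9$. The converse also holds for arbitrary trained models, with $m$ replaced by the effective sample size.

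## 1 INTRODUCTION

Generative models are usually trained to reproduce the distribution of their data. In design problems the aim is different: the output should resemble the data but depart from it by a chosen amount. The data distribution is unknown, so this departure must be guaranteed from samples alone. We show that such a guarantee has an unavoidable cost in samples, and we find its order.

### 1.1 Related Papers

Truong [1] asked whether a generative adversarial network (GAN) [2] can turn one training set into a dataset with a different distribution, at a controlled Jensen–Shannon divergence $\delta$. His mechanism adds noise with probability $\delta$. It bounds the divergence from above and gives no lower bound.

In sample amplification [3, 4], $n$ samples are turned into a larger set that is close in total variation to an i.i.d. sample from the *same* distribution. We borrow this criterion. A variance-based measure of amplification is used for trained models in physics [5, 6]. Conversions between two *given* statistical experiments are studied in [7], and Mendo [8] bounds the cost of a given simulation by the Cramér–Rao inequality. Our generator may choose its target freely, so a converse must cover all targets at once.

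The closest known construction is best-of-$k$ sampling. For continuous scores, its divergence from the data distribution does not depend on that distribution [9, 10]. It yields $n/k$ samples. We know of no earlier converse for this problem.

Our converse is a minimal displacement bound, a subject begun by Goebel [11] and surveyed in [12]. Lipschitz self-maps of noncompact convex sets can move every point by a fixed amount [13]. A rule combining two samples can even have no fixed point among finitely additive measures [14].

### 1.2 Motivations

Two benefits are put forward in [1]. The first is that the generated distribution is new. The second is that relaxing the distance requirement may allow more samples. We show that either can be had, but that they exclude each other. Even keeping the size of the training set rules out any guarantee of novelty.

### 1.3 Contributions

- We prove that guaranteeing divergence $\delta$ costs a fraction $\Omega(\sqrt\delta)$ of the data, for every generator.
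- We give generators that hit $\delta$ exactly for every data density. Their loss is optimal within a factor $\sqrt3$ as $\delta\to0$, and their rate is optimal within a factor $9$ for all $\delta$. Near maximal divergence they beat best-of-$k$ by an unbounded factor.
- When the divergence is only capped, we find the exact optimal error for all $n$ and $m$.
- We extend the converse to trained models, and the rates to $L$ training sets.

The exact constant in the $\sqrt\delta$ law remains open. All guarantees are worst-case over $P$, and the hard $P$ depends on the generator. In a small parametric class novelty can be free: a Gaussian sample with known covariance can simply be translated.

### 1.4 Notations

Logarithms are natural, so $\mathrm{JSD}\in[0,\log2]$. The class $\mathcal P$ is either $\mathcal P_{\rm ac}$, the distributions on $\mathbb R^d$ with a density, or $\mathcal P_{\rm all}$, all Borel distributions on $\mathbb R^d$.

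The map $P\mapsto\sqrt P$ identifies $\mathcal P$ with the set $S$ of nonnegative unit vectors of a space $L^2(\lambda)$. For $\mathcal P_{\rm ac}$, $\lambda$ is Lebesgue measure. For $\mathcal P_{\rm all}$, it is the disjoint sum of a maximal family of mutually singular distributions. Put
$$H^2(P,Q)=1-\langle\sqrt P,\sqrt Q\rangle,\qquad \angle(P,Q)=\arccos\langle\sqrt P,\sqrt Q\rangle .$$

The divergence between Bernoulli$(\rho)$ and Bernoulli$(1)$ is
$$h(\rho)=\log2-\tfrac12\big[(1+\rho)\log(1+\rho)-\rho\log\rho\big].$$
It decreases from $\log2$ to $0$ on $[0,1]$. Let $\rho_\delta=h^{-1}(\delta)$. We use four standard facts.

- **(F1)** If $\rho Q\le P$, then $\mathrm{JSD}(P,Q)\le h(\rho)$.
- **(F2)** If $Q(E)=1$ and $P(E)\le\rho$, then $\mathrm{JSD}(P,Q)\ge h(\rho)$.
- **(F3)** $\mathrm{JSD}\le H^2\le\mathrm{TV}$.
- **(F4)** $\sqrt{\mathrm{JSD}}$ is a metric [15].

The first two follow from data processing. The first inequality in (F3) follows by comparing the power series of $\frac12[(1+t)\log(1+t)+(1-t)\log(1-t)]$ and $1-\sqrt{1-t^2}$.

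## 2 THEORETICAL RESULTS

An ideal GAN reproduces the distribution of its training set [2]. Steering it as in [1] therefore amounts to supplying an i.i.d. sample from another distribution. We allow any method of doing so.

**Definition.** An *$(n,m,\varepsilon)$-generator* is a Markov kernel $K$ from $(\mathbb R^d)^n$ to $(\mathbb R^d)^m$, together with an arbitrary map $\Phi:\mathcal P\to\mathcal P$, such that
$$\mathrm{TV}\big(KP^{\otimes n},\Phi(P)^{\otimes m}\big)\le\varepsilon\qquad\text{for all }P\in\mathcal P .$$
A sequence of generators has *rate* $\rho$ if $m/n\to\rho$ and $\varepsilon\to0$ as $n\to\infty$. The map $\Phi$ may depend on $n$. We write $C_\le(\delta)$, $C_=(\delta)$ and $C_\ge(\delta)$ for the supremum of the rates when $\mathrm{JSD}(P,\Phi(P))$ must be at most, equal to, or at least $\delta$ for all $P\in\mathcal P$.

Let $j(r)$ be the Jensen–Shannon divergence between the densities $1$ and $ru^{r-1}$ on $[0,1]$. It is continuous, with $j(1)=0$ and $j(\infty)=\log 2$. Let $r_\delta>1$ be the least solution of $j(r)=\delta$.

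**Theorem 1.** *Let $0<\delta<\log2$. For $\mathcal P_{\rm ac}$,*
$$\max\Big\{\frac1{r_\delta},\frac{\rho_\delta}9\Big\}\le C_=(\delta)\le C_\ge(\delta)\le\min\Big\{\big(1-\sqrt{2\delta/3}\big)^2,\ \rho_\delta\Big\}.$$
*For $\mathcal P_{\rm all}$, the same lower and upper bounds hold for $C_\ge(\delta)$. In particular, each of these capacities $C$ satisfies*
$$(1-o(1))\sqrt{8\delta/3}\le1-C(\delta)\le(1+o(1))\sqrt{8\delta}\qquad(\delta\to0),$$
$$C(\delta)=\Theta\Big(\frac{\Delta}{\log(1/\Delta)}\Big)\qquad(\Delta=\log2-\delta\to0).$$

Under the one-sided constraint of [1], the answer lies on the other side of $1$.

**Theorem 2.** *Let $0<\delta<\log 2$. For either class and all $n,m$, the least $\varepsilon$ for which some $(n,m,\varepsilon)$-generator has $\mathrm{JSD}(P,\Phi(P))\le\delta$ for all $P$ is*
$$\Pr\{\mathrm{Bin}(m,\rho_\delta)>n\}.$$
*Hence $C_\le(\delta)=1/\rho_\delta$, which is $1+2\delta/\log2+o(\delta)$ as $\delta\to0$.*

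Theorem 2 is proved in Appendix D. For Theorem 1 we need four lemmas. The first is the source of the square root.

**Lemma 3.** *Let $a>1$, and let $T:S\to S$ have Lipschitz constant less than $a$. Then some $y\in S$ satisfies $Ty\le ay$ and*
$$1-\langle y,Ty\rangle\le\Big(1-\frac1a\Big)^2\Big(1+\frac1{2a}\Big).$$

*Proof.* Extend $T$ to the cone of nonnegative functions by $T(tx)=tTx$ for $t\ge0$. For unit vectors $x,x'$,
$$\|tx-t'x'\|^2=(t-t')^2+tt'\|x-x'\|^2. \tag{1}$$
So the extension also has Lipschitz constant less than $a$.

For $u\in S$, the map $z\mapsto u+Tz/a$ is a contraction of the closed cone. Its fixed point $z$ is nonzero. The vector $R(u)=z/\|z\|$ lies in $S$, and $aR(u)-TR(u)$ is a positive multiple of $u$.

Take any $u\in S$, and put $x=R(u)$ and $y=R(x)$. Then
$$Tx\le ax,\qquad Ty\le ay,\qquad ay-Ty=\|ay-Ty\|\,x .$$
Since $Ty\ge0$, the first relation and the Lipschitz condition give
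$$1-a\langle x,Ty\rangle\le1-\langle Tx,Ty\rangle\le a^2(1-\langle x,y\rangle).$$
Rearranging, $a\langle x,ay-Ty\rangle\le a^2-1$. By the third relation, $\|ay-Ty\|\le a-1/a$. Squaring gives $\langle y,Ty\rangle\ge(3-a^{-2})/(2a)$, which is the claim. ∎

Solving $z=u+Tz/a$ is Goebel's device [11]. Used once, it gives only $Ty\le ay$, and hence a data loss of order $\delta$. The second use, combined with positivity, raises this to $\sqrt\delta$.

The next lemma, proved in Appendix A, lets us apply this to any generator.

**Lemma 4.** *Let $(K_n,\Phi_n)$ be generators of rate $\rho>0$, and let $k=\max\{1,\rho^{-1/2}\}$. There are maps $T_n:S\to S$ with Lipschitz constants at most $k+o(1)$ such that*
$$\sup_P\big\|T_n\sqrt P-\sqrt{\Phi_n(P)}\big\|\to0 .$$

We now describe the generators. They compare points by their first coordinate. For $X\sim P\in\mathcal P_{\rm ac}$, let $F$ be the distribution function of the first coordinate $X^{(1)}$. Then $U=F(X^{(1)})$ is uniform. For a density $w$ on $[0,1]$, define $dP_w=w(U)\,dP$. For every such $P$,
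$$\mathrm{JSD}(P,P_w)=\mathrm{JSD}(1,w). \tag{2}$$

> **Algorithm 1** (best-of-$r$ for a real $r>1$).
>
> 1. Examine the training points from largest to smallest.
> 2. When $i$ points remain, including the current one, and $j$ outputs are still needed, keep the current point with probability $\min\{1,rj/i\}$.
> 3. Return the $m$ kept points in random order.

For $r=1$ this would be the selection sampling of Fan, Muller and Rezucha [16].

**Lemma 5.** *If $m=\lfloor\rho n\rfloor$ with $0<\rho<1/r$, the output of Algorithm 1 is within $o(1)$ in total variation of $P_w^{\otimes m}$, where $w(u)=ru^{r-1}$. The error is uniform over $\mathcal P_{\rm ac}$.*

For large $\delta$ we want an output supported on the top $\beta$-quantile of $P$. The cutoff has to be estimated, and its error makes the outputs dependent. Step 3 below cancels this dependence.

Put $\psi(z)=3/z-4$. Let $e_i=\mathbb E\,\psi(z_{(i)})$, where $z_{(i)}$ is the $i$-th smallest of $2m$ independent variables with density $4z^3$ on $[0,1]$.

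> **Algorithm 2** (parameter $\beta\in(0,1)$, with $m=\lfloor\beta n/8\rfloor$).
>
> 1. Split the $8m$ largest training points at random into groups of four.
> 2. Form a pool of $2m$ points from the largest point of each group.
> 3. Draw an $m$-subset $B\subset\{1,\dots,2m\}$ with probability proportional to $\exp\big(-\frac{1-\beta}{2(1+\beta)}G_B^2\big)$, where $G_B=\frac1{2\sqrt m}\big(\sum_{i\in B}e_i-\sum_{i\notin B}e_i\big)$.
> 4. Return, in random order, the pool points whose increasing ranks lie in $B$.

**Lemma 6.** *The output of Algorithm 2 is within $o(1)$ in total variation of $P_w^{\otimes m}$, where $w(u)=4\beta^{-4}(u-1+\beta)_+^3$. The error is uniform over $\mathcal P_{\rm ac}$.*

Lemmas 5 and 6 are proved in Appendices B and C.

*Proof of Theorem 1.* **Upper bounds.** Take generators of rate $\rho>0$ with $\mathrm{JSD}(P,\Phi_n(P))\ge\delta$ for all $P$. Let $k$ and $T_n$ be as in Lemma 4, and fix $a>k$. For large $n$, apply Lemma 3 to $T_n$ and write $y=\sqrt{P_n}$ and $T_ny=\sqrt{Q_n}$. Then
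$$Q_n\le a^2P_n,\qquad H^2(P_n,Q_n)\le\Big(1-\frac1a\Big)^2\Big(1+\frac1{2a}\Big),\qquad H\big(Q_n,\Phi_n(P_n)\big)\to0. \tag{3}$$
By (F1), (F3) and (F4),
$$\delta\le\min\Big\{h(a^{-2}),\ \tfrac32(1-1/a)^2\Big\}.$$
Let $a\downarrow k$. If $\rho\ge1$ we get $\delta\le0$, a contradiction. So $\rho<1$, and $\delta\le\min\{h(\rho),\frac32(1-\sqrt\rho)^2\}$. These are the two upper bounds.

**Lower bounds for $\mathcal P_{\rm ac}$.** Lemma 5 and (2) give $C_=(\delta)\ge1/r_\delta$.

Next, run Algorithm 2 with $\beta=\rho_\delta$ on $\lfloor8n/9\rfloor$ of the training points. By (F2), $\mathrm{JSD}(1,w)\ge\delta$. By continuity, some $t\in(0,1]$ has $\mathrm{JSD}(1,tw+1-t)=\delta$. Replace each output independently, with probability $1-t$, by a fresh point from the unused part of the training set. There are enough of these, since $m\le n/9$. The resulting generator has divergence exactly $\delta$ and rate $\rho_\delta/9$.

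**Lower bounds for $\mathcal P_{\rm all}$.** Attach an independent uniform variable $W$ to each point and use it to break ties. The resulting order is almost surely that of the uniform variables
$$U=F(X^{(1)}-)+W\big[F(X^{(1)})-F(X^{(1)}-)\big].$$
The proofs of Lemmas 5 and 6 apply unchanged to the pairs $(X,W)$. In both constructions above, the final weight $w$ is nondecreasing and $\mathrm{JSD}(1,w)=\delta$.

Add to each output an independent noise vector with strictly positive first coordinate, and call the new target $Q$. Fix $u\in(0,1)$ and choose $x$ with $F(x-)\le u\le F(x)$. Consider the test that rejects $P$ when the first coordinate exceeds $x$, randomized at $x$ to have size $1-u$. Since $U>u$ implies $X^{(1)}\ge x$, its power under $Q$ is at least $\int_u^1w$. This is the optimal power at size $1-u$ for testing the density $1$ against $w$.

By Blackwell's theorem [17], a pair of distributions whose optimal power dominates that of another pair at every size can be mapped to that pair by a Markov kernel. Hence $\mathrm{JSD}(P,Q)\ge\delta$.

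**Asymptotics.** Let $w_s(u)=(1+s)u^s$. As $s\downarrow0$, $(w_s-1)/s\to1+\log u$, and $|w_s-1|\le s(1+|\log u|)$. The integrand of $\mathrm{JSD}(1,w)$ is at most $(w-1)^2/2$, and is asymptotic to $(w-1)^2/8$ as $w\to1$. Dominated convergence gives
$$j(1+s)\sim\frac{s^2}8\int_0^1(1+\log u)^2\,du=\frac{s^2}8 .$$
So $r_\delta-1\sim\sqrt{8\delta}$. Finally, the formula for $h$ gives $\rho_\delta\sim2\Delta/\log(1/\Delta)$. ∎

The generators that hit $\delta$ exactly select points of the training set. For the constraint $\mathrm{JSD}\ge\delta$, the added noise may have a density, and then almost surely no output is a training point.

A trained GAN can be sampled without limit, but its samples share the randomness of training. The converse still applies once they are counted by their statistical value.

Let a learner map $n$ samples and its own randomness to a distribution $\hat Q$. Suppose that its mean $\Phi(P)=\mathbb E\hat Q$ lies in $\mathcal P$ for every $P\in\mathcal P$. We say that it has *effective size* at least $m$ if
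$$\operatorname{Var}\Big(\int g\,d\hat Q\Big)\le\frac{\operatorname{Var}_{\Phi(P)}(g)}m$$
for all $P\in\mathcal P$ and all bounded measurable $g$. For example, the empirical distribution of $m$ pairwise independent samples from $\Phi(P)$ has this property.

**Theorem 7.** *Let a learner use $n$ samples and have effective size at least $m$. With $\rho=\min\{1,m/n\}$,*
$$\inf_{P\in\mathcal P}\mathrm{JSD}(P,\Phi(P))\le\min\Big\{h(\rho),\ (1-\sqrt\rho)^2\big(1+\tfrac12\sqrt\rho\big)\Big\}.$$

*Proof.* We use a Cramér–Rao argument. Let $\kappa^{-1}P\le P'\le\kappa P$ and $\theta=\angle(P,P')$. Let $q,q'$ be densities of $\Phi(P),\Phi(P')$. Then $\kappa^{-n}q\le q'\le\kappa^nq$. Put
$$g=\frac{q-q'}{q+q'},\qquad D=\int\frac{(q-q')^2}{q+q'},\qquad Z=\int g\,d\hat Q .$$
The means of $Z$ under $P$ and $P'$ differ by $D$, and its two variances sum to at most $D/m$. Let $c$ be the midpoint of the means.

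Let $\mu,\mu'$ be densities of the two joint laws of the training set and the learner's randomness. Then $\|\sqrt\mu-\sqrt{\mu'}\|^2=2(1-\cos^n\theta)\le n\theta^2$. By Cauchy–Schwarz,
$$D^2=\Big(\int(Z-c)(\sqrt\mu+\sqrt{\mu'})(\sqrt\mu-\sqrt{\mu'})\Big)^2\le n\theta^2\Big(\frac{2D}m+D^2\Big).$$
As $\kappa\to1$, we have $\theta\to0$ and $D=(2+o(1))\|\sqrt q-\sqrt{q'}\|^2$. Therefore
$$\angle(\Phi(P),\Phi(P'))\le\big(\sqrt{n/m}+o(1)\big)\theta .$$

Any two points of $S$ are joined by a great-circle arc in $S$. Its interior points are positive combinations of the endpoints, so nearby interior points have ratio uniformly close to $1$. The last estimate thus applies at every interior point. Since $\Phi$ is continuous in total variation, it is $\sqrt{n/m}$-Lipschitz for $\angle$.

The chord length $2\sin(\theta/2)$ is increasing and concave on $[0,\pi]$. Hence $\sqrt P\mapsto\sqrt{\Phi(P)}$ is $\rho^{-1/2}$-Lipschitz in norm. Apply Lemma 3, (F1) and (F3), and let $a\downarrow\rho^{-1/2}$. ∎

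We finally turn to $L$ training sets. Fix positive weights $\alpha_l$ with sum $1$, and suppose that $\lfloor\alpha_ln\rfloor$ samples are drawn from each unknown $P_l\in\mathcal P$. As in [1], the divergence is measured from $P_{\rm mix}=\sum_l\alpha_lP_l$.

**Theorem 8.** *The three capacities for $L$ training sets equal those for one training set.*

*Proof.* Restricting to $P_1=\dots=P_L$ turns an $L$-set generator into a one-set generator of the same rate.

Conversely, fix $\eta\in(0,1)$ and draw $\lfloor(1-\eta)n\rfloor$ independent labels with law $(\alpha_l)$. For each label, take an unused point of the corresponding set. The probability that some set runs out tends to $0$. We thus obtain, up to vanishing error, an i.i.d. sample from $P_{\rm mix}$. Apply a one-set generator and let $\eta\to0$. ∎

## 3 EXAMPLES

The values in this section come from the formulas above. No networks were trained.

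### 3.1 Other distances

By (3) and Lemma 5, the supremum of the distances that can be guaranteed over $\mathcal P_{\rm ac}$ at rate $\rho<1$ satisfies
$$\frac{(1-\sqrt\rho)^2}{1+\rho}\le H^2\le(1-\sqrt\rho)^2\Big(1+\frac{\sqrt\rho}2\Big),\qquad(1-\rho)\rho^{\rho/(1-\rho)}\le\mathrm{TV}\le1-\rho .$$

| $m/n$ | Best guaranteed $H^2$ | Best guaranteed TV |
|---|---|---|
| $1$ | $0$ | $0$ |
| $0.81$ | $0.0055$ to $0.0145$ | $0.077$ to $0.19$ |
| $0.25$ | $0.200$ to $0.313$ | $0.47$ to $0.75$ |
| $0.01$ | $0.801$ to $0.851$ | $0.94$ to $0.99$ |

The first row includes independent additive noise with any distribution, as in [1].

### 3.2 Best-of-$k$ is not optimal

For $w(u)=ku^{k-1}$, we have $\Delta=\log2-j(k)\ge\frac12\int_0^1\log(1+w)$. Moreover, $w\ge\sqrt k$ on an interval of length asymptotic to $(\log k)/(2k)$. So $\Delta=\Omega((\log k)^2/k)$, and best-of-$k$ has rate $O(\Delta/\log^2(1/\Delta))$. Algorithm 2 improves on this by a factor of order at least $\log(1/\Delta)$.

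## Appendix A: Proof of Lemma 4

Suppose that $\angle(P,P')\le n^{-1/2}$, and let $\phi=\angle(\Phi_n(P),\Phi_n(P'))$. The affinity $\langle\sqrt P,\sqrt{P'}\rangle$ is multiplicative under products and does not decrease under a kernel. By (F3), changing one argument by $\varepsilon$ in total variation changes it by at most $\sqrt{2\varepsilon}$. Hence, for large $n$,
$$e^{-m\phi^2/2}\ge\cos^m\phi\ge\cos^n(n^{-1/2})-2\sqrt{2\varepsilon}=:e^{-b_n^2/2},$$
where $b_n\to1$. So $\phi\le b_n/\sqrt m$.

For general $P,P'$, cut the arc between them into $\lceil\sqrt n\,\angle(P,P')\rceil$ equal pieces. This gives
$$\angle(\Phi_n(P),\Phi_n(P'))\le k_n\angle(P,P')+\eta,$$
with $k_n=\max\{1,b_n\sqrt{n/m}\}\to k$ and $\eta=b_n/\sqrt m\to0$. The chord length is an increasing, concave, $1$-Lipschitz function of the angle. So the map $\Psi\sqrt P=\sqrt{\Phi_n(P)}$ satisfies
$$\|\Psi x-\Psi y\|\le k_n\|x-y\|+\eta .$$

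On a maximal $\sqrt\eta$-separated subset of $S$, the map $\Psi$ is $(k_n+\sqrt\eta)$-Lipschitz. Kirszbraun's theorem [18] extends any Lipschitz map from a subset of a Hilbert space into a Hilbert space, with the same constant. Let $G$ be the positive part of such an extension. It has the same Lipschitz bound, and maximality of the subset gives
$$\sup_{x\in S}\|Gx-\Psi x\|\le\eta':=2k_n\sqrt\eta+2\eta .$$
In particular, $\|Gx\|\ge1-\eta'$. By (1), the map $T_nx=Gx/\|Gx\|$ has Lipschitz constant at most $(k_n+\sqrt\eta)/(1-\eta')$. It is within $2\eta'$ of $\Psi$. ∎

## Appendix B: Proof of Lemma 5

Both algorithms select distinct training points using only the ranks of $U_1,\dots,U_n$. Given the $U_i$, the points are independent with laws $P(\cdot\mid U=U_i)$. It therefore suffices, here and in Appendix C, to prove the claim for the selected $U$-values.

Examine point $i$ at time $-\log U_i$. These times are independent standard exponentials. Let $I(t)$ count the unexamined points and $J(t)$ the outputs still needed. Then $(I,J)$ is a Markov chain started at $(n,m)$, with transitions
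$$(i,j)\to(i-1,j-1)\ \text{ at rate }\min\{i,rj\},\qquad(i,j)\to(i-1,j)\ \text{ at rate }(i-rj)_+ .$$

Modify the chain by adding the transition $(i,j)\to(i,j-1)$ at rate $(rj-i)_+$. In the modified chain, $I$ and $J$ are pure death processes with rates $i$ and $rj$. The values $e^{-t}$ at the jumps of $J$ are therefore exactly the order statistics of $m$ independent samples from $ru^{r-1}$. The two chains can be coupled to agree while $rJ\le I$. It remains to show that, in the modified chain, this inequality holds at all times with probability tending to $1$.

The processes $e^tI(t)/n$ and $e^{rt}J(t)/m$ are nonnegative martingales of mean $1$. Fix $M>1$. With probability at least $1-1/M$,
$$J(t)<Mme^{-rt}\qquad\text{for all }t. \tag{4}$$
On this event $J$ vanishes from time $t_n=r^{-1}\log(Mm)$ onwards.

At time $t_n$, the first martingale has variance at most $e^{t_n}/n$, which tends to $0$ because $r>1$. Kolmogorov's maximal inequality gives $I(t)=(1+o_P(1))ne^{-t}$ uniformly on $[0,t_n]$.

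Let $t_*=(\log M)/(r-1)$. In the same way, $J(t)=(1+o_P(1))me^{-rt}$ uniformly on $[0,t_*]$. For $t\ge t_*$, (4) gives $J(t)\le me^{-t}$. Since $rm/n\to r\rho<1$, we have $rJ\le I$ at all times with probability at least $1-1/M-o(1)$. Let $M\to\infty$. ∎

## Appendix C: Proof of Lemma 6

We work with $V=1-U$. Let $b_A(v)=\frac4A(1-v/A)_+^3$ for $v\ge0$, so that the target is $b_\beta^{\otimes m}$. Under $b_A$, the variable $z=1-V/A$ has density $4z^3$. Direct integration gives
$$\mathbb E\psi(z)=0,\qquad\mathbb E\psi(z)^2=2,\qquad\mathbb E\,\frac{3(1-z)}{z^2}=2,\qquad\mathbb Ez^{-3}=4 .$$
Write $\varphi_s$ for the $N(0,s)$ density, and put
$$\zeta_A(v_1,\dots,v_m)=\frac1{\sqrt{2m}}\sum_i\psi(1-v_i/A).$$

**Step 1: the cutoff.** Let $A$ be the $(8m+1)$-th smallest of the training values $V_i$. Given $A$, the pool is an i.i.d. sample from $b_A$. By the central limit theorem for sample quantiles,
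$$\xi:=\sqrt{2m}\,\log(A/\beta)\ \Rightarrow\ N(0,\tau),\qquad\tau=(1-\beta)/4 .$$

**Step 2: the choice of $B$.** First suppose that $B$ is uniform. Given $A$, the kept and discarded halves of the pool are then independent samples from $b_A^{\otimes m}$. Let $\zeta$ and $\zeta'$ be the values of $\zeta_A$ on the two halves. Both are asymptotically standard normal, and $\zeta'$ is independent of $A$ and the kept half.

We use Hájek's theorem [19, Theorem 13.5]. Take a linear rank statistic with centred coefficients, whose scores are the expectations of a square-integrable function at the order statistics. It differs from the same linear combination of the function values by a term of negligible relative variance. Here this gives
$$G_B-(\zeta-\zeta')/\sqrt2\to0\quad\text{in }L^2 .$$

The algorithm reweights the uniform choice of $B$ by $f(G_B)/\mathbb Ef(G_B)$, where $f=\varphi_{1-2\tau}/\varphi_1$ is bounded and Lipschitz. Up to $o(1)$ in $L^1$, this weight equals $f((\zeta-\zeta')/\sqrt2)$.

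Reweighting two independent standard normals in this way gives their normalized difference variance $1-2\tau$ and leaves their sum unchanged. The first of them then has variance $1-\tau$. So integrating out $\zeta'$ replaces the weight by $f_1(\zeta)+o(1)$, uniformly, where $f_1=\varphi_{1-\tau}/\varphi_1$. The output density is therefore within $o(1)$ in $L^1$ of
$$p_n(v)=\mathbb E_A\Big[f_1(\zeta_A(v))\prod_ib_A(v_i)\Big].$$

**Step 3: comparison with the target.** Let $v\sim b_\beta^{\otimes m}$, $z_i=1-v_i/\beta$ and $t=\zeta_\beta(v)$. With probability at least $1-m^{-1/3}$, all $z_i\ge m^{-1/3}$. On this event, for fixed $C$ and large $m$, we have $1-v_i/A\ge z_i/2$ whenever $|\xi|\le C$.

The first three derivatives of $\log b_A(v)$ with respect to $\log A$ are $\psi(z)$, $-3(1-z)/z^2$ and $O(z^{-3})$, where $z=1-v/A$. Taylor's theorem and the moments above give, uniformly in $|\xi|\le C$,
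$$\prod_i\frac{b_A(v_i)}{b_\beta(v_i)}=e^{\xi t-\xi^2/2+o_P(1)},\qquad\zeta_A(v)=t-\xi+o_P(1).$$
Since $f_1(t-\xi)\,e^{\xi t-\xi^2/2}=\varphi_{1-\tau}(t-\xi)/\varphi_1(t)$ and $t$ is tight,
$$\frac{p_n(v)}{b_\beta^{\otimes m}(v)}\ge\frac{\mathbb E_\xi\big[\mathbf 1\{|\xi|\le C\}\,\varphi_{1-\tau}(t-\xi)\big]}{\varphi_1(t)}-o_P(1).$$
Let $n\to\infty$ and then $C\to\infty$. Because $\varphi_\tau*\varphi_{1-\tau}=\varphi_1$, the fraction on the right tends to $1$ locally uniformly in $t$. Hence $\int(b_\beta^{\otimes m}-p_n)_+\to0$. The same holds with the output density in place of $p_n$, and that integral is the total variation error. ∎

## Appendix D: Proof of Theorem 2

Let each output independently be a fresh training point with probability $\rho_\delta$, and standard Gaussian noise otherwise. This is the mechanism of [1], with the noise replacing a sample instead of being added to it. The target $\Phi(P)=\rho_\delta P+(1-\rho_\delta)N(0,I)$ has divergence at most $\delta$ by (F1). The procedure fails only if it needs more than $n$ points, which has probability $\Pr\{\mathrm{Bin}(m,\rho_\delta)>n\}$.

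For the converse, fix a generator and take disjoint unit cubes $B_{i,j}$ with $1\le i,j\le N$. For $\sigma\in\{1,\dots,N\}^N$, call the cubes $B_{i,\sigma_i}$ *active*, and let $P_\sigma$ be uniform on their union. Let $D_\sigma$ be the event that the outputs meet more than $n$ active cubes.

Choose $\sigma$ uniformly. The training set reveals at most $n$ of its coordinates, and the others remain uniform. Each output thus lies in an unrevealed active cube with probability at most $1/N$. So some $\sigma$ satisfies
$$KP_\sigma^{\otimes n}(D_\sigma)\le m/N .$$

Fix this $\sigma$ and put $Q=\Phi(P_\sigma)$. Let $E$ be the union of the active cubes with $Q$-mass at most $N^{-1/2}$. At most $\sqrt N$ active cubes are excluded, so $P_\sigma(E)\to1$ as $N\to\infty$. By data processing, every limit point $\rho'$ of $Q(E)$ has $h(\rho')\le\delta$. That is, $\liminf Q(E)\ge\rho_\delta$.

Among $m$ independent draws from $Q$, two fall in the same cube of $E$ with probability at most $m^2N^{-1/2}$. Therefore
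$$\varepsilon\ge Q^{\otimes m}(D_\sigma)-\frac mN\ge\Pr\{\mathrm{Bin}(m,Q(E))>n\}-\frac{m^2}{\sqrt N}-\frac mN .$$
Let $N\to\infty$. The formula for $C_\le$ follows from the law of large numbers. ∎
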